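# The Worst-Case Convergence Factor of Biconjugate Gradients with a Gaussian Shadow Vector

Claude

*Autonomous unpublished manuscript*

## *Abstract*

We study Lanczos-type methods for real nonsymmetric linear systems, in exact arithmetic and with real Gaussian shadow vectors. Let $E$ be a compact convex set with nonempty interior that is symmetric about the real axis and excludes the origin. Over matrices of all orders with numerical range in $E$, the worst-case convergence factor of the biconjugate gradient method is exactly

$$\gamma(E)=\max_{z,\theta\in E}\left|(1-z/\theta)(1-\bar z/\theta)\right|^{1/2}.$$

For the class $\|I-A\|\le\rho<1$ the factor is $2\rho/(1-\rho)$, which exceeds one when $\rho>1/3$. We also show that no fixed number of shadow vectors restores the guarantee enjoyed by truncated conjugate directions algorithms. For BiCG, BiCGSTAB, and their versions with $s$ shadow vectors, we construct systems of arbitrarily large order $n$ on which, with high probability, the residuals grow exponentially for about $n/4$ steps. Their numerical ranges lie in a compact subset of the open right half-plane that does not depend on $n$.

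## *Key words*

Biconjugate gradients, QMR, BiCGSTAB, IDR($s$), numerical range, random shadow vectors, short recurrences.

### Introduction

We ask when short recurrences of Lanczos type can be relied upon to solve

$$Ax=b,\quad\text{with } A\in\mathbb R^{n\times n}\text{ nonsingular and nonsymmetric,}$$

in a number of steps that does not depend on $n$.

Dennis and Turner (1986) analyzed conjugate directions algorithms in terms of their domains of convergence and the number of directions they must keep. For nonsymmetric $A$, minimizing the residual over a Krylov subspace generally takes all previous directions; see also Faber and Manteuffel (1984). One remedy is truncation. If the symmetric part of $A$ has smallest eigenvalue $\lambda_{\min}>0$, then ORTHOMIN with any truncation length satisfies the bound of Elman (1982),

$$\|r_k\|^2\le\left(1-\lambda_{\min}^2/\|A\|^2\right)\|r_{k-1}\|^2,\tag{1}$$

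which Dennis and Turner recover from their general theory.

The other remedy is to replace minimization by orthogonality to a second Krylov subspace, generated by one or more shadow vectors. This gives the biconjugate gradient method (BiCG) of Lanczos (1952) and Fletcher (1976), and its descendants. No bound like (1) can hold for every shadow vector, since one nearly orthogonal to $Ab$ can make the first residual arbitrarily large. A random choice avoids breakdown almost surely (Joubert (1992)), and one may hope that it also yields convergence whenever (1) applies.

Earlier analyses do not decide this. The bounds of Freund and Nachtigal (1991) and of Bank and Chan (1993) contain constants that depend on the Lanczos process itself. Sonneveld (2012) studies random shadow vectors through a statistical model of the test space. Duintjer Tebbens and Meurant (2016) prescribe the spectrum and the BiCG residual norms, but not under a constraint on the numerical range, and not for an independently drawn shadow vector.

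We prove that BiCG with a Gaussian shadow vector has the worst-case factor $\gamma(E)$ given in the abstract. When $\gamma(E)<1$, both BiCG and QMR converge at a rate independent of $n$, with no hypothesis on the eigenvectors or on the Lanczos process. When $\gamma(E)>1$, BiCG can grow exponentially, and QMR can stall, for about $n/4$ steps. This happens even for matrices arbitrarily close to a symmetric matrix whose only eigenvalues are $1$ and $3$. With a larger condition number, such failures occur for any fixed number of shadow vectors. All results concern exact arithmetic without restarts.

### The Biconjugate Directions Algorithm

Norms of vectors and matrices are Euclidean, $b\neq0$, and $K(b,A,k)=sp\{b,Ab,\dots,A^{k-1}b\}$. The shadow vectors $w_1,\dots,w_s\in\mathbb R^n$ have independent standard normal entries, and all probabilities refer to them. Throughout, $0<\delta<1$.

*Biconjugate Directions ($s$) Algorithm*

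> $x_0=0,\quad r_0=b,\quad k=1$
>
> while $r_{k-1}\ne0$ do
>
> $\qquad$ find $x_k\in K(b,A,k)$ such that $r_k=b-Ax_k$ is orthogonal to the first $k$ of
>
> $\qquad\qquad w_1,\dots,w_s,\ A^Tw_1,\dots,A^Tw_s,\ (A^T)^2w_1,\dots$
>
> $\qquad k=k+1$
>
> end do

After termination we put $r_k=0$. Define also

$$\hat r_k=\frac{\sum_{j=0}^k\|r_j\|^{-2}\,r_j}{\sum_{j=0}^k\|r_j\|^{-2}},\tag{2}$$

with $\hat r_k=0$ if $r_k=0$. The Cauchy–Schwarz inequality gives $\|\hat r_k\|\le\sqrt{k+1}\,\|r_k\|$.

A *stabilizing polynomial* is a product $Q(t)=\prod_j(1-\omega_jt)$ with real $\omega_j$. We allow $Q=1$. In real arithmetic, the standard methods have the following residuals.

| Algorithm | Shadow vectors | Residual |
|---|---|---|
| BiCG | $1$ | $r_k$ |
| QMR | $1$ | $\hat r_k$ |
| BiCGSTAB | $1$ | $Q(A)r_k$, $\deg Q=k$ |
| ML($s$)BiCG | $s$ | $r_k$ |
| ML($s$)BiCGSTAB | $s$ | $Q(A)r_k$, $\deg Q=\lceil k/s\rceil$ |
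| IDR($s$), first residual in its $j$th nested space | $s$ | $Q(A)r_{js}$, $\deg Q=j$ |

QMR is taken with Lanczos vectors of unit length; for the representation (2), see Zhou and Walker (1994). BiCGSTAB is due to van der Vorst (1992), the ML($s$) methods to Yeung and Chan (1999), and IDR($s$) to Sonneveld and van Gijzen (2008).

Fix $k$, and write $r_k=R(A)b$, where $R$ is a real polynomial with $R(0)=1$. For complex polynomials $f$, let

$$\varphi_a(f)=w_a^Tf(A)b,\qquad 1\le a\le s.$$

The conditions defining $R$ are

$$\varphi_a(t^jR)=0,\qquad 0\le j<\ell_a,\quad 1\le a\le s,\tag{3}$$

where $\sum_a\ell_a=k$ and $\ell_a\le\lceil k/s\rceil$.

Both our upper and our lower bounds come from part (iii) of the next theorem. Inequality (4) in its proof is a form of the strong anticoncentration inequality of Kane (2014). We derive it from his rotation argument and the classical proof of Kolmogorov's weak-type inequality.

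*Theorem 1:* Let $1\le k\le\dim K(b,A,n)$. Let $\lambda$ be a complex linear functional on polynomials that does not depend on the shadow vectors.

- (i) With probability one, $x_k$ exists and is unique, and $\deg R=k$. If $k=\dim K(b,A,n)$, then $r_k=0$.
- (ii) With probability one, there are unique polynomials $q_a$ with $\deg q_a<\ell_a$ such that
$$\lambda(f)=\sum_a\varphi_a(q_af)\quad\text{whenever }\deg f<k.$$
- (iii) With probability at least $1-\delta$,
$$\Big(\sum_a\|(q_aR)(A)b\|^2\Big)^{1/2}\le\frac{36k}{\delta}\,|\lambda(R)|.$$

*Proof:*

Let $M$ be the $k\times k$ matrix with entries $\varphi_a(t^{j+l})$, with rows indexed by the pairs $(a,j)$ in (3) and columns by $0\le l<k$. Choose $w$ so that $w^TA^jb=0$ for $j<k-1$ and $w^TA^{k-1}b=1$. For

$$w_a=(A^T)^{\ell_1+\dots+\ell_{a-1}}w,$$

$M$ is a Hankel matrix with ones on its antidiagonal and zeros above it. So $\det M$ is a nonzero polynomial in the shadow vectors, and $M$ is almost surely nonsingular. This gives (ii).

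Replacing $b$ by $Ab$ shows that the matrix with columns $1\le l\le k$ is also almost surely nonsingular, so $R$ exists and is unique. Its degree is $k$, since otherwise its coefficients would form a null vector of $M$. If $k=\dim K(b,A,n)$, the minimal polynomial of $b$ satisfies (3). This gives (i).

For (iii), we first show that a real homogeneous polynomial $G$ of degree $k$ in a standard normal vector $X$ satisfies

$$\Pr\{\|\nabla G(X)\|>T|G(X)|\}\le 6k/T,\qquad T>0.\tag{4}$$

Let $X'$ be an independent copy of $X$, and put $g(u)=G(X\cos u+X'\sin u)$. Then $e^{iku}g(u)$ is a polynomial of degree at most $k$ in $\zeta=e^{2iu}$. Suppose it is not identically zero. Reflecting its zeros in the unit circle where necessary, we can write

$$|g(u)|=\text{const}\cdot\prod_{j=1}^k|1-z_j\zeta|,\qquad |z_j|\le1.$$

Consequently

$$g'/g=\operatorname{Im}h(\zeta),\qquad h(\zeta)=\sum_{j=1}^k\frac{1+z_j\zeta}{1-z_j\zeta}.$$

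The function $h$ has positive real part in the unit disk, and $h(0)=k$. On the unit circle, $\operatorname{Re}[h/(h+T)]$ is therefore nonnegative, is at least $1/2$ where $|h|\ge T$, and has mean $k/(k+T)$. Hence $|g'|>T|g|$ on a fraction at most $2k/T$ of the angles $u$.

The law of $(X,X')$ is invariant under these rotations, so

$$\Pr\{|X'^T\nabla G(X)|>T|G(X)|\}\le 2k/T.$$

Given $X$, we have $|X'^T\nabla G(X)|\ge\frac23\|\nabla G(X)\|$ with probability at least $1/2$. This proves (4).

Now let $\chi$ be the monic multiple of $R$, and regard $Y=\lambda(\chi)$ as a function of the shadow vectors. Differentiating (3) for $\chi$ gives

$$\varphi_a(t^j\dot\chi)=-\dot w_a^TA^j\chi(A)b,\qquad j<\ell_a.$$

Since $\deg\dot\chi<k$, part (ii) yields

$$\dot Y=\sum_a\varphi_a(q_a\dot\chi)=-\sum_a\dot w_a^T(q_a\chi)(A)b.$$

Thus $\|\nabla Y\|^2=\sum_a\|(q_a\chi)(A)b\|^2$.

By Cramer's rule, $Y=Y_1/\det M$, where $Y_1$ and $\det M$ are homogeneous polynomials of degree $k$. Apply (4) with $T=18k/\delta$ to $\operatorname{Re}Y_1$, $\operatorname{Im}Y_1$, and $\det M$. With probability at least $1-\delta$, the quotient rule gives $\|\nabla Y\|\le2T|Y|$. Dividing by $|\chi(0)|$ gives (iii). •

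### A Bound from the Numerical Range

The numerical range of $A$ is $W(A)=\{x^*Ax: x\in\mathbb C^n,\ \|x\|=1\}$. Call $E\subset\mathbb C$ *admissible* if it is compact, convex, and symmetric about the real axis, has nonempty interior, and does not contain $0$. Every real matrix with positive definite symmetric part has its numerical range in such a set. For admissible $E$, put

$$\gamma(E)=\max_{z,\theta\in E}\left|(1-z/\theta)(1-\bar z/\theta)\right|^{1/2}>0.$$

If all zeros of $R$ lay in $E$, we would have $|R|\le\gamma(E)^k$ on $E$. They need not lie there, but we show that the zeros outside $E$ together cost only a polynomial factor. We use the theorem of Crouzeix and Palencia (2017) that $\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|$ for every polynomial $f$.

*Theorem 2:* Let $E$ be admissible. There is a constant $C$, depending only on $E$, such that if $W(A)\subset E$, then for each $s\ge1$ and $k\ge1$, with probability at least $1-\delta$,

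$$\|r_k\|\le C\sqrt s\;k^{5/2}\,\delta^{-2}\,\gamma(E)^k\,\|b\|.$$

*Proof:*

We may assume $k\le\dim K(b,A,n)$. Apply Theorem 1 with $\lambda(f)=f(0)$, and put $v_a=(q_aR)(A)b$. With probability at least $1-\delta/2$,

$$\Big(\sum_a\|v_a\|^2\Big)^{1/2}\le72k/\delta.$$

Define

$$H(\zeta)=1+\zeta\sum_aw_a^T(A-\zeta I)^{-1}v_a.$$

This function is analytic off the spectrum of $A$, including at infinity, and $H(0)=1$. Taking $f(t)=(R(t)-R(\zeta))/(t-\zeta)$ in Theorem 1(ii) gives

$$H(\zeta)=R(\zeta)\Big(1+\zeta\sum_aw_a^T(A-\zeta I)^{-1}q_a(A)b\Big).$$

So every zero of $R$ outside $E$ is a zero of $H$, with at least the same multiplicity.

Let $\eta=\operatorname{dist}(0,E)/(2k)$. Let $E_\eta$ be the closed $\eta$-neighborhood of $E$, and let $\Omega$ be its complement in the Riemann sphere. Let $\psi$ map $\Omega$ conformally onto the unit disk with $\psi(0)=0$. It extends to a homeomorphism of the closures. We write $\langle\cdot\rangle$ for the mean over $\partial\Omega$ that corresponds under $\psi$ to the mean over the unit circle.

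Let $\theta_1,\dots,\theta_k$ be the zeros of $R$. Divide $H\circ\psi^{-1}$ by the Blaschke product with zeros $\psi(\theta_j)$, $\theta_j\in\Omega$. The mean value property then gives

$$\prod_{\theta_j\in\Omega}|\psi(\theta_j)|^{-1}\le\langle|H|\rangle.\tag{5}$$

To estimate the right side, let the columns of $V$ be an orthonormal basis of $K(b,A,2k)$. This space contains every $v_a$ and is not random. Put

$$Z(\zeta)^2=\sum_a\|w_a^T(A-\zeta I)^{-1}V\|^2.$$

On $\partial\Omega$ we have $\|(A-\zeta I)^{-1}\|\le1/\eta$, so $Z(\zeta)^2$ has expectation at most $2ks/\eta^2$. By Markov's inequality, $\langle Z\rangle\le2\sqrt{2ks}/(\eta\delta)$ with probability at least $1-\delta/2$. On both events,

$$\langle|H|\rangle\le1+\max_{\partial\Omega}|\zeta|\cdot\frac{72k}{\delta}\,\langle Z\rangle\le C_1\sqrt s\,k^{5/2}\delta^{-2}.$$

Here and below, $C_1,C_2,C_3$ depend only on $E$.

For $z\in E$, let $\pi_z(\theta)=(1-z/\theta)(1-\bar z/\theta)$. Let $\gamma_\eta^2$ be the maximum of $|\pi_z(\theta)|$ over $z\in E$ and $\theta\in E_\eta$. By Lipschitz continuity, $\gamma_\eta^2\le\gamma(E)^2+C_2/k$, so $\gamma_\eta^k\le C_3\gamma(E)^k$.

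The function $\pi_z\psi^2$ is analytic in $\Omega$. By the maximum principle, $|\pi_z|\le\gamma_\eta^2|\psi|^{-2}$ there. Since $R$ is real, (5) now gives

$$|R(z)|^2=|R(z)R(\bar z)|=\prod_{j=1}^k|\pi_z(\theta_j)|\le\gamma_\eta^{2k}\langle|H|\rangle^2,\qquad z\in E.$$

The theorem of Crouzeix and Palencia completes the proof. •

### Systems That Conceal an Eigenvalue

Theorem 2 appears wasteful. It allows nearly all zeros of $R$ to gather near $\theta$ and $\bar\theta$ while the residual accumulates at a distant point. This can happen when an eigenvalue is invisible to the shadow vectors, the situation behind the incurable breakdown of Parlett, Taylor and Liu (1985). Random shadow vectors rule out exact invisibility. We show that certain small Jordan blocks are nearly invisible even to random shadow vectors, and that a sequence of them can sustain the effect.

A *test family* is a sequence of real systems, one for each $N\ge1$, of orders $n=4N+O(\sqrt N)$. We say that an inequality containing a constant $\alpha$ *holds on the family* if the following is true. For every $\delta$ there is an $\alpha>0$, independent of $N$, such that with probability at least $1-\delta$ the $N$th system satisfies the inequality for all $0\le k\le N$ simultaneously.

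Let the closed disks of radius $\Delta>0$ about $\theta$ and $c$ be disjoint and lie in the open upper half-plane. Define

$$\eta=\frac{\Delta^2}{48|\theta|},\qquad L=\frac{|c|+|\theta|+\Delta}{\eta},\qquad \sigma=\frac{\operatorname{Im}c-\Delta}{|c|+\Delta},$$

$$\gamma_0=\frac{\big[(|c-\theta|-2\Delta)(|c-\bar\theta|-2\Delta)\big]^{1/2}}{|\theta|+\Delta}.$$

Note that $\eta<\Delta/48$, $L>1$, and $0<\sigma<1$.

*Theorem 3:* Let $s\ge1$ and $0<g<\gamma_0L^{-(1-1/s^2)}$. There is a test family with the following properties.

- (i) Each matrix satisfies $\|A-A_*\|\le\Delta$, where $A_*$ is a real normal matrix with spectrum $\{\theta,\bar\theta,c,\bar c\}$.
- (ii) The inequality
$$\|Q(A)r_k\|\ge\alpha\,\sigma^{\deg Q}g^k\|b\|$$
holds on the family, simultaneously for all stabilizing polynomials $Q$ with $\deg Q\le k$.

*Proof:*

*The systems.* For an integer $p\ge2$, put

$$m=sp+1,\qquad \mu=\Big(1+\frac1s\Big)\frac{m-p+1}{m+1}.$$

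As $p\to\infty$, $\mu\to1-1/s^2$. Fix $p$ so that $g<\gamma_0L^{-\mu}$.

Let $\tau_j=\exp(-j^2)$. For $k\ge1$, put $D=k+\lceil k/s\rceil$, and let $J=J(k)$ and $\nu=\nu(k)$ be the least positive integers with

$$\tau_J\le L^{-D},\qquad \tau_\nu^{m+1}\le L^{-D}.\tag{6}$$

Then $\nu\le J=O(\sqrt k)$, and the minimality of $\nu$ gives

$$\tau_\nu\ge\exp(-2\nu)\,L^{-D/(m+1)}.\tag{7}$$

We number coordinate vectors from $e_0$. Let $U$ be the cyclic shift $e_l\mapsto e_{l+1}$ of order $2N+1$. Let $T_j$ be the nilpotent matrix of order $m$ defined by

$$T_je_l=\begin{cases}e_{l+1},&0\le l<p-1,\\ \tau_je_{l+1},&p-1\le l<m-1,\\0,&l=m-1.\end{cases}$$

With $c_j=c+\eta/j$, put

$$B_0=\theta I+\eta U,\quad\beta_0=e_0,\qquad B_j=c_jI+\eta T_j,\quad\beta_j=\tau_je_0\quad(1\le j\le J(N)).$$

Let $B$ and $\beta$ be the direct sums of these blocks. The $N$th system is

$$A=\begin{bmatrix}\operatorname{Re}B&-\operatorname{Im}B\\ \operatorname{Im}B&\operatorname{Re}B\end{bmatrix},\qquad b=\begin{bmatrix}\beta\\0\end{bmatrix}.$$

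Its order is $4N+O(\sqrt N)$, and $1\le\|b\|\le2$. Since $\|B_0-\theta I\|=\eta$ and $\|B_j-cI\|\le2\eta$ for $j\ge1$, part (i) follows.

The matrix $A$ is unitarily similar to $B\oplus\bar B$. Split $w_a$ into halves $w_a',w_a''$, and put $\xi_a=(w_a'-iw_a'')/2$. Then

$$\varphi_a(f)=\xi_a^Tf(B)\beta+\bar\xi_a^{\,T}f(\bar B)\beta,\qquad \|f(A)b\|^2=\tfrac12\|f(B)\beta\|^2+\tfrac12\|f(\bar B)\beta\|^2.\tag{8}$$

Let $\|f\|_0$ be the root mean square of $|f|$ over the two circles of radius $\eta$ about $\theta$ and $\bar\theta$. We need three estimates:

$$\|f\|_0\le\|f(A)b\|\qquad\text{if }\deg f\le2N,\tag{9}$$

$$\|f(X)\|\le\sqrt{2d}\,L^d\|f\|_0\qquad\text{if }\deg f<d\text{ and }\|X\|\le|c|+\Delta,\tag{10}$$

$$\|f\|_0\le(d/\eta)\,\|(t-t_0)f\|_0\qquad\text{if }\deg f<d\text{ and }t_0\in\mathbb C.\tag{11}$$

In (10), $X$ may be a scalar or a matrix. Estimate (9) is Parseval's identity for the blocks $B_0$ and $\bar B_0$. Estimate (10) follows by expanding $f$ in powers of $(t-\theta)/\eta$.

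For (11), rescale either circle to the unit circle, and suppose $h=(x-x_0)f$. The coefficients of $f$ are

$$f_l=\sum_{j\ge0}x_0^jh_{l+1+j}\quad\text{if }|x_0|\le1,\qquad f_l=-\sum_{j=0}^lx_0^{-j-1}h_{l-j}\quad\text{if }|x_0|>1.$$

In either case the coefficient vector of $f$ is a sum of at most $d$ truncated shifts of that of $h$, with multipliers of modulus at most one. This proves (11).

By (9), $\dim K(b,A,n)>2N$, so Theorem 1 applies at all steps $k\le N$.

*The good event.* Fix a large $k\le N$. We write $X\lesssim Y$ for $X\le\exp(C\sqrt k\log k)\,Y$. All constants, and the meaning of "large", depend only on $s,p,\theta,c,\Delta$.

Apply Theorem 1(iii), with failure probability $k^{-2}$, to each of the $m$ functionals

$$\lambda(f)=e_l^Tf(B_\nu)\beta_\nu,\qquad 0\le l<m.\tag{12}$$

We also require the following of the vectors $\xi_a$:

- their first $2k$ entries in block $0$ have modulus at most $k^2$;
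- their entries in each block $j\ge1$ have modulus at most $jk^2$;
- entry $p-1$ of $\xi_1$ in block $\nu$ has modulus at least $k^{-2}$.

By Chebyshev's inequality and the boundedness of the Gaussian density, all of this holds with probability $1-O(k^{-2})$, uniformly in $N$. We work on this event.

*A concealed vector.* Write $T=T_\nu$ and $\tau=\tau_\nu$, and let $\xi_a^{(\nu)}=(\xi_{a,l})_{0\le l<m}$ be block $\nu$ of $\xi_a$. Put $\Lambda=k^3$ and $\epsilon=1/(2m\Lambda^2)$. For large $k$,

$$|\xi_{a,l}|\le\Lambda,\qquad|\xi_{1,p-1}|\ge1/\Lambda,\qquad\tau\le\epsilon^2,$$

the last by (6). We claim that there is a polynomial $P$ of degree less than $m$, with coefficients of modulus at most one, such that

$$|\xi_a^{(\nu)T}T^jP(T)e_0|\le m\Lambda\tau^m\quad\text{for all }a\text{ and all }j\ge0,\tag{13}$$

$$\|P(T)e_0\|\ge\epsilon^{p-1}\tau^{m-p}.\tag{14}$$

Thus the shadow vectors underestimate $P(T)e_0$ by a factor of about $\tau^p$.

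To construct $P$, put $y_{a,l}=\tau^{\max(p-1-l,0)}\xi_{a,l}$ for $l<m$, and $y_{a,l}=0$ for $l\ge m$. The $sp=m-1$ equations

$$\sum_{l=0}^{m-1}u_l\,y_{a,j+l}=0,\qquad1\le a\le s,\quad0\le j<p,\tag{15}$$

have a solution with $\max_l|u_l|=1$. Let $P(x)=\sum_lu_l\tau^{m-1-l}x^l$. With $e_l=0$ for $l\ge m$, the definition of $T$ gives

$$T^jP(T)e_0=\tau^{m-p+j}\sum_lu_l\,\tau^{\max(p-1-j-l,0)}e_{j+l}.\tag{16}$$

The left side of (13) therefore vanishes for $j<p$, by (15), and is at most $m\Lambda\tau^m$ for $j\ge p$.

For (14), let $l$ maximize $|u_l|\,\epsilon^{-\min(l,p-1)}$. The maximum is at least one. Suppose $l<p-1$, and consider (15) with $a=1$ and $j=p-1-l$. Its $l$th term has modulus at least $|u_l|/\Lambda$. A term with index $l'>l$ has modulus at most $\epsilon\Lambda|u_l|$. A term with $l'<l$ has modulus at most

$$(\tau/\epsilon)^{l-l'}\Lambda|u_l|\le\epsilon\Lambda|u_l|.$$

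The other terms thus total at most $|u_l|/(2\Lambda)$, which contradicts (15). Hence $l\ge p-1$ and $|u_l|\ge\epsilon^{p-1}$. Now (16) with $j=0$ gives (14).

*A comparison polynomial.* Factor $R$ into $\lfloor k/2\rfloor$ real quadratics and, if $k$ is odd, one real linear factor, each equal to $1$ at the origin. If $|t-\theta|=\eta$ and $\theta'\neq0$ satisfies $|\theta'-\theta|>\Delta$, then

$$|1-t/\theta'|\ge\frac{|\theta'-\theta|-\eta}{|\theta'-\theta|+|\theta|}\ge\frac{\Delta}{4|\theta|},$$

whereas

$$|(1-t/\theta)(1-t/\bar\theta)|\le\frac{3\eta}{|\theta|}=\Big(\frac{\Delta}{4|\theta|}\Big)^2.$$

Keep each quadratic that has a zero within $\Delta$ of $\theta$. Replace every other quadratic by $(1-t/\theta)(1-t/\bar\theta)$, and discard the linear factor. The resulting real polynomial has modulus at most $(4|\theta|/\Delta)|R|$ on the circle about $\theta$, and by symmetry on the circle about $\bar\theta$.

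Now delete any $mJ$ of its quadratic factors, and call the result $F$. Applying (11) $2mJ$ times gives

$$\|qF\|_0\lesssim\|qR\|_0\qquad\text{whenever }\deg q<k.\tag{17}$$

Define

$$G_1(t)=(t-\bar c_\nu)^m\prod_{\substack{1\le j\le J\\ j\ne\nu}}(t-c_j)^m(t-\bar c_j)^m,\qquad f(t)=F(t)\,G_1(t)\,P\Big(\frac{t-c_\nu}{\eta}\Big).$$

Then $\deg f<k$. We have $|f|\lesssim|F|$ on both circles, so (17) also holds with $f$ in place of $F$.

*Comparison with the residual.* Let $\lambda$ be one of the functionals (12), with polynomials $q_a$ from Theorem 1(ii). Note that $\deg(q_af)<D\le2k$. We estimate $\varphi_a(q_af)$ block by block, using (8).

1. In blocks $B_0$ and $\bar B_0$, only the first $2k$ coordinates occur. Their contribution is $\lesssim\|q_af\|_0$.

2. The factor $G_1$ annihilates $B_j$ and $\bar B_j$ for $1\le j\le J$, with the single exception of $B_\nu$.

3. For $B_\nu$, expand $(q_aFG_1)(c_\nu+\eta x)$ in powers of $x$. By Cauchy's estimate on $|x|=1$ and (10), its coefficients are $\lesssim L^D\|q_aF\|_0$. Only $m$ of them contribute, since $T^m=0$. By (13) and (6), and because $\beta_\nu=\tau e_0$, the contribution is
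$$\lesssim\tau^{m+1}L^D\|q_aF\|_0\le\|q_aF\|_0.$$

4. By (10), the blocks with $j>J$ contribute $\lesssim L^D\|q_af\|_0\sum_{j>J}j\tau_j$. The sum is at most $\tau_J\le L^{-D}$.

Combining these estimates with Theorem 1(ii), (17), (9), and Theorem 1(iii), we obtain

$$|\lambda(f)|\le\sum_a|\varphi_a(q_af)|\lesssim\sum_a\|q_aR\|_0\le\sum_a\|(q_aR)(A)b\|\lesssim|\lambda(R)|.$$

The dependence of $f$ on the shadow vectors causes no difficulty, since Theorem 1(ii) holds for all $f$ at once. The same $f$ serves for all $m$ functionals, so

$$\|f(B_\nu)\beta_\nu\|\lesssim\|R(B_\nu)\beta_\nu\|.\tag{18}$$

It remains to bound the left side from below. Each quadratic factor of $F$ is $(1-t/\theta')(1-t/\bar\theta')$ with $|\theta'-\theta|\le\Delta$. Since $\|B_\nu-cI\|\le\Delta$, its value at $B_\nu$ has smallest singular value at least $\gamma_0^2$.

Each zero $c'$ of $G_1$ satisfies $|c'-c_\nu|\ge\eta/J^2$. The finite Neumann series gives $\|(B_\nu-c'I)^{-1}\|\le mJ^{2m}/\eta$, and so $\|G_1(B_\nu)^{-1}\|\lesssim1$. With (18), (14), and (7), this yields

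$$\|R(B_\nu)\beta_\nu\|\gtrsim\gamma_0^k\,\tau^{m-p+1}\gtrsim(\gamma_0L^{-\mu})^k.\tag{19}$$

*Conclusion.* For real $\omega$ and $|z-c|\le\Delta$,

$$|1-\omega z|=|z|\,|z^{-1}-\omega|\ge\operatorname{Im}z/|z|\ge\sigma.$$

The numerical range of $B_\nu$ lies in this disk, so the smallest singular value of $I-\omega B_\nu$ is at least $\sigma$. Since $QR$ is real, (8) gives

$$\|Q(A)r_k\|=\|(QR)(B)\beta\|\ge\sigma^{\deg Q}\|R(B_\nu)\beta_\nu\|.$$

Because $g<\gamma_0L^{-\mu}$, (19) proves the inequality in (ii) at each large step $k$, outside an event of probability $O(k^{-2})$.

Choose $k_0$, independently of $N$, so that these probabilities sum to at most $\delta$ over $k\ge k_0$. For $k<k_0$, use $(QR)(0)=1$. Estimate (9), and (10) with $X=0$, give

$$\|Q(A)r_k\|\ge\|QR\|_0\ge(4k_0)^{-1/2}L^{-2k_0}.$$

Decreasing $\alpha$ covers these steps. •

### Domains of Convergence

For one shadow vector, the factor involving $L$ in Theorem 3 disappears, and the two bounds meet. Let $\Phi_k(E,\delta)$ be the infimum of the numbers $\Phi$ such that, for every real system of any order with $W(A)\subset E$, BiCG satisfies $\|r_k\|\le\Phi\|b\|$ with probability at least $1-\delta$.

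*Theorem 4:* Let $E$ be admissible and $s=1$.

- (i) For every $\delta$, $\ \lim_{k\to\infty}\Phi_k(E,\delta)^{1/k}=\gamma(E)$.
- (ii) Suppose $\gamma(E)<1$, $W(A)\subset E$, and $0<\varepsilon<1$. With probability at least $1-\delta$, BiCG and QMR reduce the residual by the factor $\varepsilon$ within $C\log(2/(\varepsilon\delta))$ steps, where $C$ depends only on $E$.
- (iii) If $1<g<\gamma(E)$, there is a test family with $W(A)\subset E$ on which the following inequalities hold:
$$\|r_k\|\ge\alpha g^k\|b\|,\qquad\|\hat r_k\|\ge\alpha\|b\|.\tag{20}$$

*Proof:*

Theorem 2 gives the upper bound in (i). Together with $\|\hat r_k\|\le\sqrt{k+1}\,\|r_k\|$, it gives (ii).

Let $0<g<\gamma(E)$. The expression defining $\gamma(E)$ is unchanged when either variable is conjugated, and the nonreal interior points of $E$ are dense in $E$. Hence there are distinct interior points $\theta,c$ in the upper half-plane with

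$$|c-\theta|\,|c-\bar\theta|>g^2|\theta|^2.$$

For small $\Delta$, both disks lie in $E$ and $\gamma_0>g$. By Theorem 3(i), $W(A)$ lies in the convex hull of these disks and their conjugates, and hence in $E$. Theorem 3(ii) with $Q=1$ shows that $\|r_k\|\ge\alpha g^k\|b\|$ holds on the family. Taking $N=k$, with a failure probability less than $1-\delta$, completes (i).

It remains to show that for $g>1$ the first inequality in (20) implies the second, after a change of $\alpha$. The argument is valid for every $s$. Normalize $\|b\|=1$, and suppose $\|r_j\|\ge\alpha g^j$ for $j\le N$. The denominator of (2) is then at most $\alpha^{-2}/(1-g^{-2})$.

Let $u_k$ be the numerator of (2). Since $w_1^Tr_j=0$ for $j\ge1$, we have $w_1^Tu_k=w_1^Tb$. Fix an integer $k_1$. With probability at least $1-2\delta$, we have $|w_1^Tb|\ge\delta$, and the projection of $w_1$ onto $K(b,A,k_1+1)$ has squared norm at most $(k_1+1)/\delta$. On this event,

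$$\|u_k\|\ge\delta^{3/2}(k_1+1)^{-1/2}\qquad\text{for }k\le\min(k_1,N).$$

For $k_1<k\le N$,

$$\|u_k-u_{k_1}\|\le\frac{g^{-k_1}}{\alpha(g-1)}.$$

Choose $k_1$, depending only on $\alpha$, $g$, and $\delta$, so that the second bound is at most half the first. Then, with probability at least $1-3\delta$, the norms $\|\hat r_k\|$ for $k\le N$ have a positive lower bound independent of $N$. Since $\delta$ is arbitrary, (iii) follows. •

For the disk $E=\{|z-1|\le\rho\}$ with $0<\rho<1$, the maximum is attained at $\theta=1-\rho$ and $z=1+\rho$, so

$$\gamma(E)=\frac{2\rho}{1-\rho}.$$

The matrices constructed in the proof satisfy $\|I-A\|\le\rho$, so this is also the exact factor for that smaller class. Richardson's iteration converges on this class with factor $\rho$ for every $\rho<1$. BiCG and QMR have a guarantee independent of $n$ when $\rho<1/3$, and have none when $\rho>1/3$.

For a neighborhood $E$ shrinking to the interval $[1,\kappa]$, we have $\gamma(E)\to\kappa-1$. For nearly symmetric positive definite matrices, the threshold is therefore a condition number of $2$.

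We next consider additional shadow vectors and stabilizing polynomials.

*Theorem 5:* Let $s\ge1$ and $0<\varepsilon<1$.

- (i) There are $\kappa>1$, $g>1$, and a test family on which (20) holds, such that each $A$ is within $\varepsilon$ of a symmetric matrix with spectrum $\{1,\kappa\}$. If $s=1$, any $\kappa>2$ may be used.
- (ii) There are $y>0$, $g>1$, and a test family such that each $A$ is within $\varepsilon$ of a matrix $I+S$ with $S^T=-S$ and $\|S\|=y$, and
$$\|Q(A)r_k\|\ge\alpha g^k\|b\|$$
holds on the family for all stabilizing polynomials with $\deg Q\le k$. If $s=1$, one may take $y=2$.

*Proof:*

Take $\theta=1+ih$ and $\Delta=h/2$, where $0<h\le\varepsilon/2$.

For (i), take $c=\kappa+ih$. The symmetric part of $A_*$ has spectrum $\{1,\kappa\}$ and is within $h+\Delta\le\varepsilon$ of $A$. For fixed $h$, both $\gamma_0$ and $L$ grow linearly in $\kappa$. So $\gamma_0L^{-(1-1/s^2)}$ grows like $\kappa^{1/s^2}$, and exceeds one for large $\kappa$. If $s=1$ and $\kappa>2$, take $h$ small instead, since $\gamma_0\to\kappa-1$ as $h\to0$. Theorem 3 gives the first inequality in (20), and the proof of Theorem 4 gives the second.

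For (ii), take $c=1+iy$ with $y\ge2$. Then $A_*=I+S$, with $S$ skew-symmetric of norm $y$. Since $\sigma^{\deg Q}\ge\sigma^k$, it suffices by Theorem 3 to have

$$\sigma\gamma_0L^{-(1-1/s^2)}>1.$$

For fixed $h$, the left side grows like $y^{1/s^2}$. For $s=1$ and $y=2$, it tends to $4/\sqrt5>1$ as $h\to0$. •

Part (i) applies to BiCG, QMR, and ML($s$)BiCG. Part (ii) applies to BiCGSTAB, ML($s$)BiCGSTAB, and the IDR($s$) residuals in the table, however their real parameters $\omega_j$ are chosen.

These systems present no difficulty to the truncated conjugate directions algorithms. Their symmetric parts have eigenvalues at least $1-\varepsilon$, and their norms are bounded independently of $n$. By (1), ORTHOMIN converges at a fixed q-linear rate even if it saves no previous direction. In part (i), expanding about the symmetric matrix gives $\|(I-A)(I-A/\kappa)\|\le3\varepsilon$. GMRES restarted every two steps therefore multiplies the residual norm by at most $3\varepsilon$ in each cycle.

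Some questions remain. We have not decided whether there is a convergence guarantee when $\gamma(E)=1$. For $s\ge2$, Theorems 2 and 3 do not determine the exact factor. The lower bounds do not cover complex shadow vectors, or product methods whose second polynomial may have nonreal zeros, such as conjugate gradients squared and BiCGSTAB($\ell$) with $\ell\ge2$. Finally, the examples contain entries that are exponentially small in $N$, and we make no claim about their behavior in fixed precision.
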